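# One Sample per Trajectory: A Short Proof of Conservativeness in Constraint Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the conservativeness theorem of Chou, Berenson and Ozay for constraints learned from demonstrations. Their estimate of the unsafe set is the intersection of all solutions of an integer program, so any one solution bounds it. We build a solution by choosing one sample from each unsafe trajectory. Different choices give both parts of the conservativeness theorem, the learnability theorem, and their three corollaries, with the original constants and fewer hypotheses. We also show by example that the padding bound concerns sampled states, as in the original proof, and cannot hold for every point of a learned cell.

## 1 Introduction

An optimal demonstration is evidence about the motions that the demonstrator did not make. If a robot takes a detour although a cheaper route satisfies every known constraint, then an unknown constraint blocks that route. Chou, Berenson and Ozay [1] sample such routes and find the labelings of a grid that agree with them and with the demonstrations. They report the cells that are unsafe in every such labeling. Their main guarantee [1, Theorem 2] is that this estimate is conservative, up to a padding when time is sampled coarsely. A companion result [1, Theorem 1] confines the learnable states to a shell along the boundary of the unsafe set.

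The proofs of the padding and shell bounds in [1] start from a cell or state that is forced to be unsafe and ask how the data could have forced it. This calls for an account of every inference the integer program can make. Our proof avoids the question: a cell left out of a single solution is not forced, so it suffices to write one solution down. We contribute the following:

- We prove both theorems of [1] and their three corollaries from one construction.
- We drop grid alignment from the padding bound, set thickness from discrete-time conservativeness, and Lipschitz dynamics from the proof of continuous-time learnability.
- We show that the padding bound needs an extra cell-size term if it is to cover unsampled points of learned cells.

Problems, assumptions, theorems and corollaries are numbered as in [1]. No result of [1] is used.

## 2 Related Work

The **original analysis** [1, Appendix A] derives the padding bound from a trajectory with one sample outside the known safe cells. It splits the time interval at that sample, applies a separate distance lemma, and maximizes over the splitting time. It leaves implicit why no other configuration, such as several trajectories acting jointly, can force a cell. Our proof needs neither this reduction nor the splitting. We keep from [1] the estimate that displacement is at most speed times duration.

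For **parametric constraints**, conservativeness is established in [3, 4]. The shortest argument we know is that of [4, Theorem 1]: the true constraint is feasible, so it contains the intersection of all feasible constraints. Our proof of Theorem 2(a) is essentially that argument, and we claim no improvement on it. It does not apply to Theorem 2(b), where the true constraint can be infeasible, and it does not give the shell in Theorem 1. Using a solution built from the data treats all three statements alike.

Two further ingredients have precedents that we cite from memory. The appendix of [3] uses the fact that an unsafe trajectory with a safe start must visit the shell. The **journal version** [2] of [1] adds a cell-size term to the padding for sets not aligned with the grid. We claim neither idea. Our detailed comparison of proofs is with [1] and [4] only.

The integer program is a **hitting set problem**, of the kind long used to reconcile conflicts in diagnosis [7]. That one element from each set forms a hitting set is folklore. Our observation is that the guarantees of [1] require nothing more. Other work on **inverse constraint learning** relates learned constraints to backward reachable tubes [6] or generates counterfactual trajectories from learned dynamics [8]. These papers study different estimators.

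## 3 Preliminaries and Problem Statement

We recall the setting of [1], writing labelings as sets.

### 3.1 Forward optimal control problem

A system with states in $\mathcal X\subseteq\mathbb R^n$ and controls in $\mathcal U$ obeys $x_{t+1}=f(x_t,u_t,t)$ or $\dot x=f(x,u,t)$. A trajectory is *unsafe* if it visits the unknown set $\mathcal A\subseteq\mathcal X$. Feature spaces are treated in Corollary 3.

**Problem 1 (Forward problem).** Minimize a known cost over the trajectories that avoid $\mathcal A$ and satisfy the dynamics, the control limits, and given start and goal conditions.

Demonstrations solve Problem 1. The algorithm of [1] samples cheaper trajectories or sub-trajectories $\xi_1,\dots,\xi_M$ that satisfy the known constraints. We use only the following properties of these data: demonstrations avoid $\mathcal A$, while each $\xi_i$ obeys the dynamics and control limits, starts on a demonstration, and visits $\mathcal A$.

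### 3.2 Inverse constraint learning problem

Partition $\mathcal X$ into cells. Write $[x]$ for the cell containing $x$, and $[B]$ for the union of the cells that meet a set $B$.

A trajectory is recorded through its *samples*, which are its states at the discretization times. If it is a discrete-time trajectory, or is not discretized, all its states are samples. Let $W_i$ be the set of samples of $\xi_i$. Let $K$ be the union of the cells that contain a sample of a demonstration.

**Problem 2 (Inverse feasibility problem).** Find a union of cells $H$ such that
$$H\cap K=\emptyset,\qquad H\cap W_i\ne\emptyset\quad\text{for every } i .$$

This is the integer program of [1], with $H$ the union of the cells of occupancy 1. The *learned guaranteed unsafe set* $\mathcal A_l^{\rm rec}$ is the intersection of all solutions.

Coarse sampling can give $W_i\subseteq K$, which would make Problem 2 infeasible. The tie-breaking rule of [1, Appendix A.2] discards such trajectories, and we follow it. Thus
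$$W_i\setminus K\neq\emptyset\quad\text{for every } i. \tag{1}$$

## 4 Method

Every bound below comes from the following construction.

**Lemma 1 (One sample per trajectory).** *Choose any $w_i\in W_i\setminus K$ for each $i$. Then $\mathcal A_l^{\rm rec}\subseteq\bigcup_i[w_i]$.*

*Proof.* The set $\bigcup_i[w_i]$ meets every $W_i$. It misses $K$, because $K$ is a union of cells containing no $w_i$. So it solves Problem 2, and therefore contains the intersection of all solutions. ∎

This solution is also feasible for Problems 3 and 4 of [1], which add an objective and relax the constraints. Our bounds therefore cover the cells marked unsafe by every feasible point of those problems. As in [1], nothing is asserted about their minimizers.

## 5 Analysis

We state the results here. Appendix A proves them by choosing the $w_i$.

### 5.1 Learnability

Learnability is a property of individual states, so in this subsection each state is its own cell. Let $\mathcal A_l$ be the set of states that belong to $\mathcal A_l^{\rm rec}$ for some collection of data, finite or infinite.

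**Definition 1 (Shell).** For $r\ge0$, let
$$\mathrm{Sh}(r)\doteq\{x\in\mathcal A\mid \operatorname{dist}(x,\partial\mathcal A)\le r\}.$$
In the signed-distance notation of [1], this is $\{x\in\mathcal A\mid -r\le\mathsf{sd}(x,\mathcal A)\le0\}$.

**Theorem 1 (Learnability, discrete time).** *If every step satisfies $\Vert x_{t+1}-x_t\Vert\le\Delta x$, then $\mathcal A_l\subseteq\mathrm{Sh}(\Delta x)$.*

**Corollary 1 (Learnability, continuous time).** *For continuous trajectories used without discretization, $\mathcal A_l\subseteq\mathrm{Sh}(0)=\mathcal A\cap\partial\mathcal A$.*

### 5.2 Conservativeness

We now return to arbitrary cells.

**Definition 2 (Padded set).** For $\gamma\ge0$, let $\mathcal A(\gamma)\doteq\{x\in\mathcal X\mid\operatorname{dist}(x,\mathcal A)\le\gamma\}$.

In [1], the boundary of $\mathcal A$ is assumed Lipschitz and this set is described by outward normals. The proof there uses the two descriptions interchangeably. Appendix A.3 verifies that they agree.

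**Assumption 1:** $\mathcal A$ is a union of cells.

**Assumption 2:** Every cell visited by $\xi_i$ contains a sample of $\xi_i$.

**Corollary 2 (Conservativeness, discrete time).** *In discrete time, Assumption 1 implies $\mathcal A_l^{\rm rec}\subseteq\mathcal A$, whatever the thickness of $\mathcal A$. In particular, this holds when each state is its own cell.*

In continuous time, let $\xi_i$ be defined on $[a_i,b_i]$, and put
$$\gamma^*\doteq\max_i\ (b_i-a_i)\sup_{x\in\mathcal X,\,u\in\mathcal U,\,t\in[a_i,b_i]}\Vert f(x,u,t)\Vert .$$
This is the constant $f_{\Delta x}([a^*,b^*])$ of [1].

**Theorem 2 (Continuous-to-discrete time conservativeness).**

*(a) Under Assumptions 1 and 2, $\mathcal A_l^{\rm rec}\subseteq\mathcal A$.*

*(b) With or without these assumptions, every cell of $\mathcal A_l^{\rm rec}$ contains a sample, and every sample in $\mathcal A_l^{\rm rec}$ lies in $\mathcal A(\gamma^*)$. Hence $\mathcal A_l^{\rm rec}\subseteq[\mathcal A(\gamma^*)]$. If all cells have diameter at most $\rho$, then $\mathcal A_l^{\rm rec}\subseteq\mathcal A(\gamma^*+\rho)$.*

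*Remark.* In [1], part (b) is stated under Assumption 1 as containment in $\mathcal A(\gamma^*)$. The proof there identifies a learned cell with the sample lying in it, and bounds the distance from that sample to $\mathcal A$. Part (b) is this assertion, with the same constant. If the containment is read as applying to every point of the cell, it is false, as Section 6 shows.

**Corollary 3 (Feature spaces).** *Suppose that $\mathcal A$ and the grid lie in a feature space, and that trajectories are recorded through an $L$-Lipschitz map $\phi$. Then Theorem 2 holds in that space with $L\gamma^*$ in place of $\gamma^*$. In particular, Assumptions 1 and 2 for that grid give $\mathcal A_l^{\rm rec}\subseteq\mathcal A\subseteq\mathcal A(L\gamma^*)$.*

## 6 Evaluations

We examine one example, which shows that the distinction between samples and whole cells in Theorem 2(b) is necessary, even for a uniform, aligned grid.

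**Setup:** Divide $\mathcal X=(-1,1]^3$ into the eight products of the intervals $(-1,0]$ and $(0,1]$. Let $\mathcal A=(0,1]^2\times(-1,1]$, a box made of two cells. The system is $\dot x=u$ with $\Vert u\Vert\le1$. The task is to go from $s=(0,\varepsilon,0)$ to $g=(\varepsilon,0,0)$ in minimum time, where $0<\varepsilon\le1/4$.

**Demonstration:** The polygonal path $s\to0\to g$ at unit speed is safe and takes time $2\varepsilon$. To see that it is optimal, note that every path from $s$ to $g$ has a point with $x_1=x_2$. On a safe path this point has $x_1=x_2\le0$, so it is at least $\varepsilon$ from each endpoint. Sample the demonstration at any times that include its endpoints. Then $s,g\in K\subseteq\{x_3\le0\}$.

**Unsafe trajectory:** Let $p=(-\varepsilon/8,\varepsilon,\varepsilon/8)$. The path $s\to p\to g$ at unit speed takes time
$$\gamma^*=\frac{\sqrt2+\sqrt{146}}{8}\,\varepsilon<2\varepsilon ,$$
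so it is unsafe. Take $W_1=\{s,p,g\}$.

**Outcome:** Every solution of Problem 2 contains $[p]=(-1,0]\times(0,1]^2$, and this cell is itself a solution. Thus $\mathcal A_l^{\rm rec}=[p]$. The sample $p$ is at distance $\varepsilon/8$ from $\mathcal A$, in agreement with Theorem 2(b). However, $[p]$ also contains $(-\tfrac12,\tfrac12,\tfrac12)$, whose distance from $\mathcal A$ is $\tfrac12>\gamma^*$. Letting $\varepsilon\to0$ shows that no fixed multiple of $\gamma^*$ is enough padding for whole cells.

## 7 Conclusion

The conservativeness and learnability theorems of [1] follow from choosing one sample on each unsafe trajectory. An arbitrary sample outside the demonstrated cells gives the padding bound, an unsafe sample gives exact conservativeness, and the first unsafe sample gives the shell bound. The argument relies on the freedom to label cells independently. It does not carry over unchanged to the parametric models of [2, 3], in which a union of chosen cells need not be an admissible constraint.

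## References

1. G. Chou, D. Berenson, and N. Ozay. Learning constraints from demonstrations. arXiv:1812.07084, 2018.
2. G. Chou, D. Berenson, and N. Ozay. Learning constraints from demonstrations with grid and parametric representations. *International Journal of Robotics Research*, 2021.
3. G. Chou, N. Ozay, and D. Berenson. Learning parametric constraints in high dimensions from demonstrations. In *Conference on Robot Learning*, PMLR 100:1211–1230, 2020. arXiv:1910.03477.
4. G. Chou, N. Ozay, and D. Berenson. Learning constraints from locally-optimal demonstrations under cost function uncertainty. arXiv:2001.09336, 2020.
5. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
6. M. Qadri et al. Your learned constraint is secretly a backward reachable tube. arXiv:2501.15618, 2025.
7. J. Slaney. Set-theoretic duality: A fundamental feature of combinatorial optimisation. In *ECAI*, 2014.
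8. Z. Zhang, C.-Y. Chiu, and G. Chou. Learning unknown constraints without unsafe data via optimality and counterfactual regularization. arXiv:2610.09350, 2026.

## Appendix A. Analysis

- Section A.1 proves the learnability results.
- Section A.2 proves the conservativeness results, independently of Section A.1.
- Section A.3 matches Definition 2 with the notation of [1].

Under Assumption 1, a cell containing a demonstrated state is entirely safe, so $K\cap\mathcal A=\emptyset$. Any unsafe sample is then a valid choice of $w_i$ in Lemma 1. Assumption 1 is automatic when each state is its own cell.

### A.1 Learnability

*Proof of Theorem 1.* Fix the data, and let $w_i$ be the first unsafe state of $\xi_i$. Since $\xi_i$ starts at a safe state, $w_i$ has a safe predecessor. The segment joining the two has length at most $\Delta x$ and meets $\partial\mathcal A$. So $w_i\in\mathrm{Sh}(\Delta x)$, and Lemma 1 gives $\mathcal A_l^{\rm rec}\subseteq\mathrm{Sh}(\Delta x)$. ∎

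*Proof of Corollary 1.* Fix the data and $r>0$. By uniform continuity, there is a finite sequence of states of $\xi_i$ leading from its start to an unsafe state in steps of length at most $r$. Let $w_i$ be the first unsafe term. As above, $w_i\in\mathrm{Sh}(r)$, so $\mathcal A_l^{\rm rec}\subseteq\mathrm{Sh}(r)$. Intersect over $r>0$. ∎

### A.2 Conservativeness

*Proof of Corollary 2.* Let $w_i$ be any unsafe state of $\xi_i$. Then $[w_i]\subseteq\mathcal A$ by Assumption 1, and Lemma 1 applies. ∎

*Proof of Theorem 2.* (a) By Assumption 1, $\xi_i$ visits a cell contained in $\mathcal A$. By Assumption 2, it has a sample $w_i$ in that cell. Lemma 1 gives $\mathcal A_l^{\rm rec}\subseteq\mathcal A$.

(b) The curve $\xi_i$ meets $\mathcal A$ and has length $\int_{a_i}^{b_i}\Vert\dot\xi_i\Vert\,dt\le\gamma^*$, so $W_i\subseteq\mathcal A(\gamma^*)$. Choose the $w_i$ arbitrarily, as (1) permits. By Lemma 1, every learned cell is one of the $[w_i]$. It therefore contains a sample and lies outside $K$, so all its samples belong to $\bigcup_jW_j\subseteq\mathcal A(\gamma^*)$. The bound with $\rho$ follows from the triangle inequality. ∎

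*Proof of Corollary 3.* Apply the same proof to the curves $\phi\circ\xi_i$, which meet $\mathcal A$ and have length at most $L\gamma^*$. ∎

### A.3 The two descriptions of the padded set

The following standard nearest-point argument is included only to reconcile definitions. In [1], the padded set consists of $\mathcal A$ and the points $y+d\hat n\in\mathcal X$, where $y\in\partial\mathcal A$, $0\le d\le\gamma$, and $\hat n$ is an outward unit normal at $y$.

For a Lipschitz boundary, there are orthonormal coordinates centered at $y$ in which $\overline{\mathcal A}$ is locally $\{(h,r)\mid r\le\psi(h)\}$, with $\psi$ Lipschitz and $\psi(0)=0$. The outward normals are the unit vectors in the directions $(-q,1)$, where $q$ is a subgradient of $\psi$ at $0$. We take subgradients in the usual sense for Lipschitz functions [5]. They form the nonempty set of vectors $q$ such that
$$\langle q,e\rangle\le\limsup_{h\to0,\ t\downarrow0}\frac{\psi(h+te)-\psi(h)}{t}\quad\text{for all } e. \tag{2}$$

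Every point $y+d\hat n$ is within $\gamma$ of $\mathcal A$. Conversely, suppose $x\notin\mathcal A$ has $d=\operatorname{dist}(x,\mathcal A)\le\gamma$. Let $y\in\partial\mathcal A$ be a point of $\overline{\mathcal A}$ nearest to $x$. If $d=0$, then $x=y$ and we are done.

Otherwise, write $x=(v,\lambda)\neq0$ in the coordinates at $y$. For $w\in\overline{\mathcal A}$, the inequality $\Vert x-w\Vert\ge\Vert x\Vert$ reads $2\langle x,w\rangle\le\Vert w\Vert^2$. Taking $w=(0,-t)$ with $t\downarrow0$ gives $\lambda\ge0$. Taking $w=(h,\psi(h))$ gives
$$\langle v,h\rangle+\lambda\psi(h)\le C\Vert h\Vert^2$$
for small $h$ and some constant $C$. If $\lambda=0$, this forces $v=0$, so in fact $\lambda>0$.

With $q=-v/\lambda$, we obtain $\psi(h)\le\langle q,h\rangle+(C/\lambda)\Vert h\Vert^2$. Setting $h=-te$ and letting $t\downarrow0$ verifies (2). Hence $x-y=\lambda(-q,1)$ is $d$ times an outward unit normal at $y$. ∎
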